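# Sketches from random Fourier features: A sharp limit on representative selection in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MoSSaRT method maps a data set to $r$ random Fourier features. Under exact reconstruction with an entrywise $\ell_1$ penalty, it selects the vertices of their symmetrized convex hull. We determine how small this sketch is. Fix the ambient dimension and a stationary kernel whose spectral density has bounded variation, such as the Gaussian or Laplacian kernel. Let $N$ be the covering number of the data at the kernel bandwidth, and let $r^{-1}\log N\to a$ as $r\to\infty$. There is an explicit constant $\kappa\approx0.92$ such that almost all points are selected if $a<\kappa$. If $a>\kappa$, the selected fraction is at most $e^{-(J(a)-o(1))r}$ for an explicit $J(a)>0$. This exponent is attained when no ball of bandwidth radius holds too large a share of the data, as for samples from a bounded density on a compact manifold. Moreover, for any data in fixed dimension, with probability tending to one, either almost nothing is discarded or some kernel value is estimated with error at least $1-o(1)$. The main tool is a Dyer–Füredi–McDiarmid theorem for points with arcsine coordinates that are only nearly pairwise independent.

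*Keywords:* Representative selection, Random Fourier features, Random polytopes, Sharp thresholds

## 1. Introduction

A representative selection method summarizes a large collection by some of its own members. Its value depends on how faithfully it models the data and on how many points it discards.

Sedghi, Georgiopoulos and Atia [1] proposed MoSSaRT for data on non-linear manifolds with gross sparse corruptions. The method replaces each point by $r$ random Fourier features [2] and reconstructs every feature vector from a sparse combination of the feature vectors. Two guarantees support it. The first concerns fidelity and rests on the closeness of feature inner products to kernel values [1, Lemma 2 and Theorem 1]. The second identifies the representatives with the vertices of the symmetrized convex hull of the features [1, Theorem 2].

The second guarantee does not bound the number of vertices. One might hope to improve it by choosing $r$ large enough to approximate the kernel, yet small enough to leave most points inside the hull. We show that in fixed dimension no such choice exists asymptotically, and we compute the exponential rate at which the sketch shrinks.

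### 1.1. Summary of contributions

Unless stated otherwise, the ambient dimension is fixed, the spectral density has bounded variation, and $r\to\infty$.

First, we locate the threshold for compression at $r=\kappa^{-1}\log N$, where $N$ is the covering number of the data at the kernel bandwidth. The constant $\kappa$ depends on neither the kernel nor the dimension, and the data set is arbitrary. Under a non-concentration condition, we also find the exact exponent of the selected fraction (Theorem 3).

Second, we show that the two guarantees of [1] cannot be useful together. For every fixed $\varepsilon>0$, the probability of discarding an $\varepsilon$ fraction of the data while estimating all kernel values within $1-\varepsilon$ tends to zero (Corollary 1). For comparison, the constant $1/2$ estimates every Gaussian kernel value within $1/2$.

Third, we identify a large deterministic body inside the convex hull of the features (Theorem 1). Results of this type were known for independent points. Ours needs only independent coordinates and near pairwise independence of the underlying uniform phases, and it does not involve the ambient dimension.

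Finally, we apply these results to manifolds, to corrupted samples and to the regularized program. An example shows that some restriction on the dimension is necessary (Section 4).

### 1.2. Related work

The closest work falls into three groups.

Work on *self-representation and kernel approximation* supplies the setting. Convex hulls were used to interpret sparse self-representation in [3,4]. Uniform error bounds for random Fourier features appear in [2,5] and, for manifolds, in [6]. Lower bounds on the number of features needed for small error follow from Alon's rank bound [7,8]. None of these results counts the vertices of the hull of random features.

Work on *random polytopes* suggests the constant. Dyer, Füredi and McDiarmid [9] found a sharp volume threshold for independent points in a cube, and Gatzouras and Giannopoulos [10] extended it to other product measures. Under a tail condition, Pafis [11] showed that the threshold for the expected measure of the hull is determined by the mean of the Cramér transform. Facet counts are studied in [12], and separability of random points in [13,14]. From [9–11] we borrow Cramér level sets, exponential tilting, and the separate treatment of coordinates near the endpoints. Their containment proofs need the probability of missing a half-space to decay exponentially in the number of points. That is unavailable here, because the phases of three equally spaced collinear points already satisfy a linear relation. We substitute a filtering argument that tolerates failed steps. Each step uses the standard second-moment estimate for pairwise independent hashing; see [15] for related questions about linear hashing.

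Work on *off-the-grid recovery* constructs separating functionals with vanishing derivatives [16–18]. For smooth kernels, Poon, Keriven and Peyré [19] obtain them from a number of random features that is logarithmic in the size of the domain, with unspecified constants. We use the same derivative correction. Choosing the coefficients by exponential tilting gives the optimal constant for a single point.

**Notation.** Logarithms are natural, $[r]=\{1,\dots,r\}$, and $\|\cdot\|$ is the Euclidean norm. Densities on $\mathbb T=\mathbb R/2\pi\mathbb Z$ and its powers are taken relative to the uniform probability measure. We write "w.h.p." for "with probability tending to one as $r\to\infty$".

## 2. Selection model

Distances are measured in units of the bandwidth. The kernel is $k(x,y)=\mathbb E\cos\langle\zeta,x-y\rangle$, where $\zeta\in\mathbb R^m$ has an even density $p$ of bounded variation:
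$$\int|p(v+w)-p(v)|\,dv\le L\|w\|\qquad(w\in\mathbb R^m).\tag{1}$$
Both kernels used in [1], the Gaussian and the Laplacian, satisfy (1).

Draw independent frequencies $\zeta_i\sim p$ and uniform offsets $\beta_i\in\mathbb T$, for $i\in[r]$. Define
$$\omega_i(x)=\langle\zeta_i,x\rangle+\beta_i\in\mathbb T,\qquad \psi_i(x)=\sin\omega_i(x),\qquad \hat k(x,y)=\tfrac2r\langle\psi(x),\psi(y)\rangle .$$
The offsets in [1] are uniform on $[0,\pi]$. The two conventions differ by sign changes of coordinates, which affect nothing below.

**Data Model 1.** The dimension $m$ and the density $p$ are fixed. For each $r$, the data form a finite set $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^m$, chosen independently of the features. The least number $N$ of unit balls covering $\mathcal X$ satisfies $r^{-1}\log N\to a\in[0,\infty)$.

Let $\Psi$ have columns $\psi(x_j)$. With the entrywise penalty, and after rescaling $\lambda$, the program of [1] splits into the problems
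$$\min_\theta\ \tfrac1r\|\psi(x_j)-\Psi\theta\|_1+\lambda\|\theta\|_1,\qquad j\in[n].\tag{2}$$
Theorem 2 of [1] concerns the exact version
$$\min_\theta\ \|\theta\|_1\quad\text{subject to}\quad\Psi\theta=\psi(x_j).\tag{3}$$
Accordingly, put $\mathcal P=\operatorname{conv}\{\pm\psi(x):x\in\mathcal X\}$ and define the sketch as
$$\mathcal R=\{x\in\mathcal X:\psi(x)\text{ is a vertex of }\mathcal P\}.$$

**Remark 1.** The $2n$ vectors $\pm\psi(x)$ are almost surely distinct, so (3) must use each vertex to reproduce itself. A point in the interior of $\mathcal P$ is never used by a minimizer of (2) or (3), since re-expressing it lowers $\|\theta\|_1$. Our upper bounds exhibit interior points. Theorem 3 therefore also describes the set of points used by any solutions of (3). We do not analyze the group penalty or the subsequent pruning to a prescribed budget in [1].

Let $U$ be uniform on $\mathbb T$ and $V=\sin U$. Put
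$$\Lambda(t)=\log\mathbb Ee^{tV},\qquad\Lambda^*(z)=\sup_t\{tz-\Lambda(t)\},\qquad S(z)=\frac1r\sum_{i=1}^r\Lambda^*(z_i).$$
The function $\Lambda^*$ is even and convex, smooth on $(-1,1)$, and strictly increasing on $[0,1)$, with $\Lambda^*(0)=0$. For $|z|<1$, the supremum is attained at $t(z)=(\Lambda^*)'(z)$. Tilting the law of $V$ by $e^{t(z)V-\Lambda(t(z))}$ moves its mean to $z$. The threshold and the exponent are
$$\kappa=\mathbb E\Lambda^*(V),\qquad J(a)=\sup_{0\le s<1}\{sa-\Xi(s)\},\quad\text{where }\Xi(s)=\log\mathbb Ee^{s\Lambda^*(V)}.$$
Quadrature gives $\kappa\approx0.92$. No proof uses this numerical value.

## 3. Theoretical analysis

After three lemmas, we show that points with small $S$ lie inside the hull (Theorem 1) and that suitable points with large $S$ are vertices (Theorem 2). The main result combines the two (Theorem 3).

Call a set $\mathcal Y\subset\mathbb R^m$ *$\eta$-decoupled* if $(\omega_i(x),\omega_i(y))$ has density at most $1+\eta$ for all distinct $x,y\in\mathcal Y$.

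**Lemma 1.** *For fixed $x$, the phases $\omega_i(x)$ are i.i.d. uniform and independent of the frequencies. For $u\ne0$, the density of $\langle\zeta,u\rangle\bmod2\pi$ is within $2\pi L/\|u\|$ of $1$. In particular, $|k(x,y)|\le2\pi L/\|x-y\|$, and a set with pairwise distances at least $\Delta$ is $(2\pi L/\Delta)$-decoupled.*

**Proof.** The first claim follows from the uniformity of the offsets. Let $f$ be the density of $\langle\zeta,u\rangle$ on $\mathbb R$. Taking $w=\tau u/\|u\|^2$ in (1) gives $\int|f(v+\tau)-f(v)|\,dv\le L|\tau|/\|u\|$. Thus $f$ has a version of total variation at most $L/\|u\|$. The Riemann sum $2\pi\sum_{j\in\mathbb Z}f(v+2\pi j)$ then differs from $\int f=1$ by at most $2\pi L/\|u\|$. The last two claims follow with $u=y-x$. □

**Lemma 2.** *(a) For $0\le z<1$,*
$$\Lambda^*(z)\ge\tfrac12\log\tfrac1{1-z}-1,\qquad\mathbb P\{V\ge\tfrac{1+z}2\}\ge e^{-\Lambda^*(z)-3}.$$
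*(b) $\Xi$ is finite on $[0,1)$ and tends to infinity as $s\uparrow1$. The function $J$ is nondecreasing and $1$-Lipschitz. It vanishes on $[0,\kappa]$, and $0<J(a)\le a-\kappa$ for $a>\kappa$.*

**Proof.** Since $1-\cos v\ge2v^2/\pi^2$ on $[0,\pi]$, we have $e^{\Lambda(t)}\le e^t/\sqrt t$ for $t>0$. The choice $t=1/(1-z)$ gives the first inequality. The second follows because
$$\mathbb P\{V\ge\tfrac{1+z}2\}=\tfrac1\pi\arccos\tfrac{1+z}2\ge\tfrac1\pi\sqrt{1-z}.$$

Chernoff's bound gives $e^{\Lambda^*(z)}\le\pi/\arccos|z|$, and $\arccos|V|$ is uniform on $[0,\pi/2]$. Hence $\Xi(s)<\infty$ for $s<1$. By (a), $\mathbb Ee^{\Lambda^*(V)}=\infty$, so $\Xi(s)\to\infty$ by monotone convergence. The claims about $J$ follow from its definition, from $\Xi'(0)=\kappa$, and from Jensen's inequality $\Xi(s)\ge s\kappa$. □

**Lemma 3.** *Let $\mathcal Y$ be $\eta$-decoupled with $r\eta\le1$. Let $I\subset[r]$, and let $G\subset\mathbb T^I$ have measure $q>0$. The probability that fewer than $q|\mathcal Y|/2$ points $y\in\mathcal Y$ satisfy $\omega_I(y)\in G$ is at most $4/(q|\mathcal Y|)+8r\eta$.*

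**Proof.** The count has mean $q|\mathcal Y|$ and variance at most $q|\mathcal Y|+((1+\eta)^r-1)q^2|\mathcal Y|^2$. Use $(1+\eta)^r-1\le2r\eta$ and Chebyshev's inequality. □

**Theorem 1.** *Let $b>0$, $0<\delta\le1$, and let $r$ be sufficiently large in terms of $b$ and $\delta$ only. Suppose that $\mathcal Y$ is finite and $e^{-\delta r}$-decoupled, and that $|\mathcal Y|\ge e^{(b+\delta)r}$. With probability at least $1-e^{-\delta r/6}-e^{-r}$,*
$$\{z:S(z)\le b\}\subset\operatorname{int}\operatorname{conv}\psi(\mathcal Y).$$

**Proof.** By separation, it suffices to construct an event on which, for every $z$ with $S(z)\le b$ and every $h\neq0$, some $y\in\mathcal Y$ satisfies
$$\langle h,\psi(y)-z\rangle>0.\tag{4}$$
We impose exact constraints on a few coordinates and approximate constraints on the rest.

*Step 1: exact constraints.* Let $0<\varepsilon<\delta/48$. A *pattern* $\tau$ consists of a set $E\subset[r]$ with $|E|\le3\varepsilon r$, signs $s_i$, and positive integers $\nu_i$ for $i\in E$, such that $\sum_E\nu_i\le(b+\delta/4)r$. For a given $E$, there are at most $\binom{\lfloor(b+1)r\rfloor}{|E|}$ choices of the integers. The number of patterns is therefore $\exp(O_b(\varepsilon\log(1/\varepsilon))r)$. Fix $\varepsilon$ so that it is at most $e^{\delta r/6}$ for large $r$.

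Define
$$\mathcal Y_\tau=\{y\in\mathcal Y:\ s_i\psi_i(y)\ge\cos(\pi e^{-\nu_i})\text{ for all }i\in E\}.$$
Each point lies in $\mathcal Y_\tau$ with probability $q=\exp(-\sum_E\nu_i)$, and $q|\mathcal Y|\ge e^{3\delta r/4}$. Call $\tau$ *full* if $|\mathcal Y_\tau|\ge q|\mathcal Y|/2$. By Lemma 3, a given pattern fails to be full with probability at most $e^{-\delta r/3}$. Thus all patterns are full with probability at least $1-e^{-\delta r/6}$.

*Step 2: approximate constraints.* Define $z_0\in(0,1)$ by $\Lambda^*(z_0)=b/\varepsilon$, and put $\rho=\varepsilon(1-z_0)/8$ and $\ell=\lfloor\sqrt r\rfloor$. A *plan* is a pattern together with numbers $\tilde h_i,\tilde z_i\in\rho\mathbb Z$ for $i\notin E$, such that $|\tilde h_i|\le1$, $|\tilde z_i|\le z_0$, and
$$\sum_{i\in E}\nu_i+\sum_{i\notin E}\Lambda^*(\tilde z_i)\le(b+\delta/4)r.\tag{5}$$
There are at most $e^{Cr}$ plans, where $C=C(b,\delta)$.

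Fix a plan. Divide $[r]\setminus E$ into blocks $I_1,I_2,\dots$ of size $\ell$, with fewer than $\ell$ coordinates left over. A point $y$ *passes* a block $I$ if
$$\sum_{i\in I}\tilde h_i(\psi_i(y)-\tilde z_i)\ge-2\sqrt\ell .$$
To bound the probability $q_I$ of passing, tilt coordinate $i$ by $t_i=t(\tilde z_i)$. The tilted coordinates are independent, with means $\tilde z_i$ and variances at most $1$. By Chebyshev's inequality, with tilted probability at least $1/2$ the point passes and also $\sum_It_i(\psi_i(y)-\tilde z_i)\le2t(z_0)\sqrt\ell$. Undoing the tilt gives
$$q_I\ge\tfrac12\exp\Big(-\sum_{i\in I}\Lambda^*(\tilde z_i)-2t(z_0)\sqrt\ell\Big).\tag{6}$$

Now filter the points, starting from $\mathcal Y_0=\mathcal Y_\tau$. If at least $q_{I_j}|\mathcal Y_{j-1}|/2$ points of $\mathcal Y_{j-1}$ pass $I_j$, let $\mathcal Y_j$ consist of the points that pass. Otherwise declare a *failure* and put $\mathcal Y_j=\mathcal Y_{j-1}$. If $\tau$ is full, then (5) and (6) give, whichever blocks fail,
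$$q_{I_j}|\mathcal Y_{j-1}|\ge\exp\big(3\delta r/4-O(r^{3/4})\big)\ge e^{\delta r/2}.$$
In particular, the final set is nonempty.

The set $\mathcal Y_{j-1}$ and the fullness of $\tau$ depend only on the features in $E\cup I_1\cup\dots\cup I_{j-1}$. Conditionally on these features, when $\tau$ is full, Lemma 3 bounds the probability of failure at block $j$ by $e^{-\delta r/3}$. Hence
$$\mathbb P\{\tau\text{ is full and at least }D\text{ blocks fail}\}\le r^De^{-D\delta r/3}.$$
Take the constant $D=\lceil3(C+2)/\delta\rceil$. The sum of these probabilities over all plans is at most $e^{-r}$.

So, with the probability claimed in the theorem, every plan has a point $y\in\mathcal Y_\tau$ that passes all but fewer than $D$ blocks. This point satisfies
$$\sum_{i\notin E}\tilde h_i(\psi_i(y)-\tilde z_i)\ge-\frac{2r}{\sqrt\ell}-2D\ell>-\rho r.\tag{7}$$

*Step 3: choosing the plan.* Let $S(z)\le b$ and $h\ne0$. All $|z_i|$ are less than $1$, and at most $\varepsilon r$ of them exceed $z_0$. Let $E$ contain these coordinates and, among the others, $\lceil\varepsilon r\rceil$ coordinates with the largest $|h_i|$. Unless $h$ vanishes outside $E$, scale it so that $\max_{i\notin E}|h_i|=1$.

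For $i\in E$, choose $s_i$ with $s_ih_i=|h_i|$, and put $\nu_i=\lceil\Lambda^*(z_i)\rceil+3$. For $i\notin E$, obtain $\tilde h_i,\tilde z_i$ by rounding $h_i,z_i$ toward zero to multiples of $\rho$. The left side of (5) is at most $br+4|E|\le(b+12\varepsilon)r$, so this is a plan. Let $y$ be its point from Step 2.

Lemma 2(a) gives $\cos(\pi e^{-\nu_i})\ge(1+|z_i|)/2$. Therefore
$$h_i(\psi_i(y)-z_i)\ge|h_i|(1-|z_i|)/2\qquad(i\in E).$$
If $h$ vanishes outside $E$, this proves (4). Otherwise the $\lceil\varepsilon r\rceil$ added coordinates have $|h_i|\ge1$ and $|z_i|\le z_0$, so the sum over $E$ is at least $4\rho r$. Rounding changes the sum outside $E$ by at most $3\rho r$, so by (7) that sum exceeds $-4\rho r$. Again (4) holds. □

**Remark 2.** Theorem 1 is not a formal consequence of pairwise independence, since its analogue for $\pm1$ coordinates is false. Take $\psi_i(y)=(-1)^{\langle\zeta_i,y\rangle+\beta_i}$ on $\mathbb F_2^{\lfloor r/2\rfloor}$, with uniform $\zeta_i$ and $\beta_i$. For large $r$, two distinct subsets of size $\lfloor r/5\rfloor$ of the $\zeta_i$ have equal sums, by the pigeonhole principle. Some sign pattern on at most $2r/5$ coordinates therefore never occurs. That pattern, padded with zeros, lies outside the hull. Yet its value of $S$ for the $\pm1$ law is at most $\frac25\log2$, while $r^{-1}\log|\mathcal Y|\to\frac12\log2$.

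The next theorem must separate a point from all its neighbors, however close they are.

**Theorem 2.** *Assume Data Model 1, and fix $T,c,\delta>0$. Let $x\in\mathcal X$, $\omega\in\mathbb T^r$, $z_i=\sin\omega_i$ and $h\in[-T,T]^r$ satisfy*
$$\frac1r\sum_i\big(h_iz_i-\Lambda(h_i)\big)\ge a+\delta,\qquad\frac1r\sum_i\cos^2\omega_i\ge c.\tag{8}$$
*Conditionally on $\omega(x)=\omega$, with probability $1-o(1)$ uniformly in $x,\omega,h$, there is $g\in\mathbb R^r$ with $\|g\|_\infty\le T+\delta$, $\langle g,z\rangle>\langle h,z\rangle-\delta r\ge0$, and*
$$|\langle g,\psi(y)\rangle|<\langle g,z\rangle\qquad\text{for all }y\in\mathcal X\setminus\{x\}.$$
*On this event $x\in\mathcal R$.*

**Proof.** By Lemma 1, the frequencies remain i.i.d. under the conditioning. Put $\mu=\langle h,z\rangle/r$, so that $\delta\le\mu\le T$. Choose $K$ with $\mathbb P\{\|\zeta\|>K\}\le\delta/(16T)$, and let $\chi_i=\mathbf 1\{\|\zeta_i\|\le K\}$. Define
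$$F_0(u)=\frac1r\sum_ih_i\sin(\omega_i+\langle\zeta_i,u\rangle),\qquad F(u)=\frac1r\sum_i\chi_ih_i\sin(\omega_i+\langle\zeta_i,u\rangle).$$
Then $F_0(0)=\mu$, and $F$ is $TK$-Lipschitz. By the law of large numbers, w.h.p. $\sup_u|F(u)-F_0(u)|\le\delta/8$.

*Distant points.* Put $\Delta=8\pi L/\delta$. For $\|u\|>\Delta$, Lemma 1 gives $\mathbb Ee^{\pm rF_0(u)}\le\prod_i(1+\delta/4)e^{\Lambda(h_i)}$. By (8) and Markov's inequality,
$$\mathbb P\{|F_0(u)|\ge\mu-\delta/2\}\le2e^{-(a+\delta/4)r}.$$
The set $\{y-x:y\in\mathcal X,\ \|y-x\|>\Delta\}$ contains a $\delta/(8TK)$-net of size $O(N)=e^{(a+o(1))r}$. A union bound over this net shows that, w.h.p., every $u$ in the set satisfies
$$|F(u)|\le\mu-\delta/4\le F(0)-\delta/8.\tag{9}$$

*Nearby points.* Let $k_K(u)=\mathbb E[\chi_1\cos\langle\zeta_1,u\rangle]$ and $H=\mathbb E[\chi_1\zeta_1\zeta_1^{\mathsf T}]$. Because $p$ is even, $\mathbb EF=\mu k_K$. Because $p$ is a density, $\nabla^2k_K(0)=-H$ is negative definite and $|k_K(u)|<k_K(0)$ for $u\ne0$.

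At each fixed $u$, the function $F$ and its first two derivatives have variance $O(1/r)$. Its derivatives of order at most three are bounded by constants. Chebyshev's inequality on a finite net therefore gives $F-\mu k_K\to0$ in probability, in the $C^2$ norm on $\{\|u\|\le\Delta\}$. In particular, $\nabla F(0)\to0$.

We now make the gradient vanish exactly. The matrix
$$\Gamma=\frac1r\sum_i\chi_i\cos^2(\omega_i)\,\zeta_i\zeta_i^{\mathsf T}$$
has mean at least $cH$ and entries of variance $O(1/r)$. Hence, w.h.p., it is invertible, and $w=\Gamma^{-1}\nabla F(0)$ tends to zero in probability. Put
$$g_i=\chi_i\big(h_i-\langle\zeta_i,w\rangle\cos\omega_i\big),\qquad F_1(u)=\frac1r\langle g,\psi(x+u)\rangle .$$
Then $\nabla F_1(0)=\nabla F(0)-\Gamma w=0$, and $F_1-F$ is $O(\|w\|)$ in $C^2(\mathbb R^m)$.

W.h.p., $F_1$ is therefore positive and strictly concave on a fixed small ball around $0$, with its maximum at $0$. On the rest of $\{\|u\|\le\Delta\}$, the uniform gap between $|k_K(u)|$ and $k_K(0)$ gives $|F_1(u)|<F_1(0)$. For distant data points, the same inequality follows from (9). Finally, $\|g\|_\infty\le T+K\|w\|$ and $F_1(0)\ge\mu-\delta/8-O(\|w\|)$, which give the remaining bounds. All estimates are uniform in $x,\omega,h$. □

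**Theorem 3.** *Assume Data Model 1. Let $\mathcal A\subset\mathcal X$ be a nonempty subset chosen independently of the features, for instance $\mathcal A=\mathcal X$.*

*(i) If $a<\kappa$, then $|\mathcal R\cap\mathcal A|/|\mathcal A|\to1$ in probability.*

*(ii) For every $\varepsilon>0$, w.h.p. $|\mathcal R\cap\mathcal A|\le|\mathcal A|\,e^{-(J(a)-\varepsilon)r}$.*

*(iii) Suppose that, for some fixed $\gamma>0$, no unit ball contains more than $|\mathcal A|\,e^{-(J(a)+\gamma)r}$ points of $\mathcal A$. Then for every $\varepsilon>0$, w.h.p. $|\mathcal R\cap\mathcal A|\ge|\mathcal A|\,e^{-(J(a)+\varepsilon)r}$.*

**Proof.** For (ii), we may assume $a>\kappa$. Take $\delta$ small, and put $b=a-(m+2)\delta>0$. Let $\mathcal Y$ be a maximal subset of $\mathcal X$ with pairwise distances at least $\Delta=2\pi Le^{\delta r}$. It is $e^{-\delta r}$-decoupled by Lemma 1. The balls of radius $\Delta$ around its points cover $\mathcal X$, so
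$$|\mathcal Y|\ge N/O(\Delta^m)\ge e^{(b+\delta)r}.\tag{10}$$
By Theorem 1, w.h.p. every $x$ with $S(\psi(x))\le b$ is mapped to the interior of $\mathcal P$. Chernoff's bound gives $\mathbb P\{S(\psi(x))>b\}\le e^{-rJ(b)}$ for each $x$. By Markov's inequality and Lemma 2(b), w.h.p. at most $|\mathcal A|e^{-(J(a)-(m+3)\delta)r}$ points of $\mathcal A$ remain. This proves (ii).

For (i) and (iii), fix a small $\delta>0$. If $a+2\delta\le\kappa$, put $s=0$. Otherwise choose $s\in(0,1)$ with $\Xi'(s)=a+2\delta$, which is possible by Lemma 2(b). Let $\mathbb E_s$ denote expectation under the density $e^{s\Lambda^*(\sin u)-\Xi(s)}$ on $\mathbb T$. In both cases $\mathbb E_s\Lambda^*(\sin U)\ge a+2\delta$.

The functions $\Lambda_T^*(z)=\max_{|t|\le T}\{tz-\Lambda(t)\}$ increase to $\Lambda^*$. Choose $T$ with $\mathbb E_s\Lambda_T^*(\sin U)>a+\delta$, and put $c=\frac12\mathbb E_s\cos^2U$. Let $G\subset\mathbb T^r$ be the set of $\omega$ for which some $h\in[-T,T]^r$ satisfies (8), and let $q$ be its uniform measure.

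By the law of large numbers, $G$ has tilted probability $1-o(1)$. If $s=0$, this says that $q\to1$. If $s>0$, the event $S(z)\le a+3\delta$ also has tilted probability $1-o(1)$, and undoing the tilt gives $q\ge\frac12e^{-r(s(a+3\delta)-\Xi(s))}$. In either case,
$$q\ge\tfrac12e^{-(J(a)+3\delta)r}.\tag{11}$$

Let $W$ count the points $x\in\mathcal A$ with $\omega(x)\in G$, and let $W'$ count those among them that are not in $\mathcal R$. Then $\mathbb EW=q|\mathcal A|$, and Theorem 2 gives $\mathbb EW'=o(q|\mathcal A|)$. If $a<\kappa$, we can take $s=0$. Then $\mathbb E|\mathcal A\setminus\mathcal R|=o(|\mathcal A|)$, which proves (i).

For (iii), take $\delta<\min\{\gamma,\varepsilon\}/4$. By Lemma 1, two points at distance at least $r^2$ are both counted by $W$ with probability at most $(1+2\pi L/r^2)^rq^2=(1+o(1))q^2$. By the hypothesis and (11), the number of points of $\mathcal A$ within distance $r^2$ of a given point is
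$$O(r^{2m})\,|\mathcal A|\,e^{-(J(a)+\gamma)r}=o(q|\mathcal A|).$$
Hence $\operatorname{Var}W=o(q^2|\mathcal A|^2)$. W.h.p., $|\mathcal R\cap\mathcal A|\ge W-W'\ge q|\mathcal A|/2$, and (11) completes the proof. □

The following consequence needs no assumption on the covering number.

**Corollary 1.** *Fix $m$, a density $p$ satisfying (1), and $\varepsilon\in(0,1)$. For any sequence of finite sets $\mathcal X\subset\mathbb R^m$ chosen independently of the features,*
$$\mathbb P\Big\{|\mathcal R|\le(1-\varepsilon)n\ \text{ and }\ \max_{x,y\in\mathcal X}|\hat k(x,y)-k(x,y)|\le1-\varepsilon\Big\}\to0\qquad(r\to\infty).$$

**Proof.** It suffices to treat subsequences along which $r^{-1}\log N\to a\in[0,\infty]$. If $a<\kappa$, apply Theorem 3(i).

If $a\ge\kappa$, fix $x\in\mathcal X$, and put $b=(1-\varepsilon/4)\kappa$ and $\delta=\min\{1,(\kappa-b)/(m+2)\}$. Construct $\mathcal Y$ as in (10). Remove any point at distance less than $\Delta/2$ from $x$; there is at most one. At least $e^{(b+\delta)r}$ points remain for large $r$.

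Let $z=(1-\varepsilon/2)\psi(x)$. By convexity and the law of large numbers, w.h.p. $S(z)\le(1-\varepsilon/2)S(\psi(x))\le b$. Theorem 1 then places $z$ in $\operatorname{conv}\psi(\mathcal Y)$. Taking inner products with $\psi(x)$, we find $y\in\mathcal Y$ with
$$\hat k(x,y)\ge(1-\varepsilon/2)\,\hat k(x,x).$$
Here $\hat k(x,x)\to1$ in probability, while $|k(x,y)|\le4\pi L/\Delta\to0$. So w.h.p. the error exceeds $1-\varepsilon$. □

## 4. Examples and consequences

### 4.1. Samples from a manifold

Fix a compact $C^1$ submanifold of $\mathbb R^m$ of dimension $d\ge1$. Draw $n$ independent points from a fixed bounded density on it, and divide them by the bandwidth $\sigma$. Suppose that
$$r^{-1}\log\min\{n,\sigma^{-d}\}\to a\in(0,\infty).$$

Before rescaling, a ball of radius $2\sigma$ has probability $O(\sigma^d)$. Apply the binomial tail bound to the ball around each sample and take a union bound. W.h.p., every unit ball after rescaling contains $O(n\sigma^d+\log n)\le ne^{-(a-o(1))r}$ samples. Since also $N\le\min\{n,O(\sigma^{-d})\}$, we get $r^{-1}\log N\to a$. As $J(a)<a$, all parts of Theorem 3 apply conditionally on the data, and w.h.p.
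$$|\mathcal R|=n\,e^{-(J(a)+o(1))r}.$$
For a dense sample, with $n\ge\sigma^{-d}$, compression thus stops at $r=\kappa^{-1}d\log(1/\sigma)$.

### 4.2. Gross sparse corruptions

In the same setting, suppose that $n\le\sigma^{-d}$. Add to the samples i.i.d. corruption vectors, independent of the samples, that are nonzero with a fixed probability in $(0,1)$. Their law is otherwise arbitrary.

Adding an independent vector cannot increase the largest probability of a ball. So w.h.p. every unit ball contains $O(\log n)$ points, and $r^{-1}\log N\to a$. Theorem 3 applies separately to the clean and the corrupted points. Both groups are selected at the rate $e^{-(J(a)+o(1))r}$. If $a<\kappa$, all but a vanishing fraction of the corrupted points become representatives.

### 4.3. The regularized program

When $r\gg\log N$, a fixed $\lambda\neq2/\pi$ in (2) keeps either almost every point or none.

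**Corollary 2.** *Assume Data Model 1, and fix $\lambda>0$.*

*(a) If $\lambda<2/\pi$ and $a<\Lambda^*(2/\pi)\approx0.46$, then w.h.p. the unique minimizer of (2) is the coordinate vector $e_j$ for all but $o(n)$ indices $j$.*

*(b) If $\lambda>2/\pi$ and $a=0$, then w.h.p. the unique minimizer is $0$ for every $j$.*

**Proof.** For (a), put $z=\psi(x_j)$, $T=t(2/\pi)$ and $h_i=T\operatorname{sign}z_i$. Since $\mathbb E|V|=2/\pi$, condition (8) holds w.h.p. with $c=1/4$ and any sufficiently small $\delta$. Theorem 2 then gives, w.h.p., a vector $g$ with
$$\frac{\langle g,z\rangle}{r\|g\|_\infty}\ge\frac{2T/\pi-2\delta}{T+\delta}>\lambda .$$
Rescale $g$ so that $\langle g,z\rangle=\lambda r$, which makes $\|g\|_\infty<1$. The objective in (2) is at least
$$\tfrac1r\langle g,z-\Psi\theta\rangle+\lambda\|\theta\|_1=\lambda+\sum_l\Big(\lambda|\theta_l|-\tfrac1r\theta_l\langle g,\psi(x_l)\rangle\Big)\ge\lambda .$$
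Equality forces $\Psi\theta=z$ and $\theta_l=0$ for $l\ne j$, so it holds exactly at $\theta=e_j$. The expected number of exceptional indices is $o(n)$.

For (b), put $\varepsilon=(\lambda-2/\pi)/5$, and choose $K$ with $\mathbb P\{\|\zeta\|>K\}\le\varepsilon$. W.h.p., at most $2\varepsilon r$ frequencies have norm above $K$. By Hoeffding's inequality, w.h.p. $\|\psi(y)\|_1\le(2/\pi+\varepsilon)r$ on an $(\varepsilon/K)$-net of $\mathcal X$, which has $e^{o(r)}$ points. Thus $\|\psi(x)\|_1\le(2/\pi+4\varepsilon)r<\lambda r$ for all $x\in\mathcal X$. By the triangle inequality, every $\theta\neq0$ has a larger objective than $\theta=0$. □

### 4.4. The role of the ambient dimension

For the Gaussian kernel, Theorem 3 holds in any dimension, with $N=n$, if all pairwise distances are at least $\sqrt r$. Indeed, the Fourier series of the wrapped normal density shows that such data are $3e^{-r/2}$-decoupled. Theorem 1 then applies with $\mathcal Y=\mathcal X$. In Theorem 2 one can take $g=h$, since all points are distant and the union bound runs over at most $n$ of them. The variance estimate needs no treatment of close pairs.

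Without separation, some restriction on $m$ is necessary. Take the Gaussian kernel with $m=r$. The Jacobian of $\psi$ at $0$ is almost surely invertible. For sufficiently small deterministic $\rho$ and $\rho'\ll\rho$, depending on $r$, the interior of $\operatorname{conv}\{\psi(\pm\rho e_j):j\in[r]\}$ therefore contains $\psi(y)$ for all $\|y\|\le\rho'$, w.h.p. Let $\mathcal X$ consist of the points $\pm\rho e_j$ and $r^2$ points in the smaller ball. Then $N=1$, and w.h.p. $|\mathcal R|\le2r$ and the kernel error is $o(1)$. Both Theorem 3(i) and Corollary 1 fail for this data.

## 5. Conclusion

In fixed dimension, and for spectral densities of bounded variation, the vertex rule of MoSSaRT stops compressing at $\kappa^{-1}\log N$ features. With fewer features, the selected fraction of non-concentrated data has exponent $J(a)$, but the kernel is no longer uniformly approximated. In this setting, the guarantees of [1] cannot be strengthened to give both a uniformly accurate kernel and a small set of vertices. The corresponding law for the group penalty remains open, as does the law for closely spaced data whose dimension grows with $r$.
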